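# THE MINIMAX CONSTANT OF THE TWO-ARMED BANDIT AGAINST AN OBLIVIOUS ADVERSARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V^{\mathrm B}(K,T)$ be the minimax expected regret of the $K$-armed adversarial bandit with $\{0,1\}$ losses, an oblivious adversary and horizon $T$. We prove that $V^{\mathrm B}(2,T)/\sqrt T$ converges. The limit is half the value of a Brownian game in which a learner holding a position $a\in(-1,1)$ sees the adversary's path through noise of variance $a^2/(1-a^2)$ per unit time. This constant is a computable real number, and learners using a bounded number of operations per round come arbitrarily close to it. The proof uses no dynamic programming. Its main step smooths the adversary's path without giving any learner more information. We also solve the game exactly when arms are plentiful: $V^{\mathrm B}(K,T)=T-T(T+1)/(2K)$ for all $K\ge 2T$.

## 1. Introduction

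The adversarial bandit [4] has minimax regret of order $\sqrt{KT}$ for $T\ge K$ [3], and at most $\sqrt{2KT}$ [16]. Under full information much more is known. Cover [7] solved the two-expert game, whose value is asymptotic to $\sqrt{T/(2\pi)}$. Abernethy and Warmuth [1] asked for minimax solutions under bandit feedback. The preprint [14] takes up the two-armed game with an oblivious adversary and finds $V^{\mathrm B}(2,T)=\frac12,\frac12,\frac34,\frac{33}{40}$ for $T\le4$, using linear programs of size exponential in $T$. We study the same game as $T\to\infty$.

The difficulty is obliviousness. An adversary who watches the learner knows the learner's posterior, which can then serve as the state of a recursion. An oblivious adversary does not know it. It must choose a law on whole paths, and these may carry information at arbitrarily fine time scales. Averaging the path over blocks does not remove the problem, because a learner who adapts inside a block may learn more from the averaged path than from the original.

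**Results.** Section 2 defines a number $\gamma$ by a variational formula over smooth densities on Wiener space. We prove
$$\lim_{T\to\infty}\frac{V^{\mathrm B}(2,T)}{\sqrt T}=\frac\gamma2 .$$
For every $\varepsilon>0$, some learner with boundedly many registers and operations per round has regret at most $V^{\mathrm B}(2,T)+\varepsilon\sqrt T$ for all large $T$ (Theorem 6.1). Finite computations bound $\gamma$ from both sides to any accuracy (Theorem 6.2). A short independent argument gives the exact value, and optimal strategies for both players, whenever $K\ge2T$ (Theorem 7.1).

**What is not claimed.** We give no closed form for $\gamma$, no numerical evaluation of it and no rate of convergence. The learners of Theorem 6.1 are obtained by an existence argument, and we do not bound their size in terms of $\varepsilon$. The limit theorem is for two arms only.

## 2. The games

Throughout, $C$ denotes an absolute constant, with subscripts showing any dependence. For a process $X$ and a finite union of intervals $D$, we write $X(D)$ for the increment of $X$ over $D$. The variation measure of a process $A$ is $|A|$.

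**2.1. The discrete game.** Name the arms $\pm1$. The adversary fixes $\ell_t(\pm1)\in\{0,1\}$ for $t\le T$. The learner plays $I_t$ and sees $\ell_t(I_t)$. Put $x_t(i)=1-2\ell_t(i)$ and $g_t=\frac12(x_t(1)-x_t(-1))$.

The *path* of a sequence $(g_t)$ is $G_s=T^{-1/2}\sum_{t\le sT}g_t$, linearly interpolated on $[0,1]$. The expected regret against the best arm is
$$\tfrac12\sqrt T\,\big(|G_1|-\mathrm{gain}\big),\qquad \mathrm{gain}=T^{-1/2}\,\mathbb E\sum_tI_tg_t .$$
A round is played with *bias* $a$ if $I_t$ has conditional mean $a$. Given $\ell$ and the past,
$$y_t=\frac{I_t\,x_t(I_t)}{1+aI_t}\quad\text{has mean }g_t\text{ and second moment }\frac1{1-a^2}.\tag{1}$$

**2.2. Elementary learners.** An *elementary learner* is a finite program with rational constants and input $T$, whose number of real registers and of operations per round is bounded independently of $T$. The operations are arithmetic, comparison, $\sqrt{\cdot}$, $\exp$, $\sin$, $\cos$, and drawing a uniform or normal variable. There are countably many such learners.

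Two forms of Exp3 [4, 6, 15] are elementary. On any fixed losses and after any number $n$ of rounds:

- **(E1)** with learning rate $t^{-1/2}$, the regret is at most $C\sqrt n$;
- **(E2)** with rate $\lambda$ and initial weights $\pi_i$, the regret against arm $i$ is at most $\lambda^{-1}\ln(1/\pi_i)+\lambda n$.

**2.3. The Brownian game.** A *prior* is a continuous integrable process $X$ on $[0,1]$ with $X_0=0$. A *strategy* uses a dyadic grid of some step $h$. At step $j$ it chooses $a_j$ from its earlier observations and private randomness, with $|a_j|$ bounded by a constant below $1$. It then observes
$$Y_j=\Delta X_j+\sqrt{\frac{h\,a_j^2}{1-a_j^2}}\;\zeta_j ,$$
where the $\zeta_j$ are independent standard normals. Its gain is $\mathbb E\sum_ja_j\Delta X_j$. By adding up observations, a strategy can also be run on any finer grid.

Let $\mathrm{Gain}(X)$ be the supremum of the gain over all strategies, and put $\mathrm{val}(X)=\mathbb E|X_1|-\mathrm{Gain}(X)$.

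Split $[0,1]$ into $m=2^k$ equal cells, and let $\xi\in\mathbb R^m$ be the vector of cell increments. A *smooth prior* $X^F$ has density $F(\xi)$ with respect to Wiener measure, where $F\in C_c^\infty(\mathbb R^m)$. Define
$$\gamma=\sup_{m,F}\ \mathrm{val}(X^F).\tag{2}$$

**Lemma 2.1** (Bridges). *Let an interval of length $h$ be split into $m$ equal cells. If $X$ consists of independent Brownian bridges with prescribed cell increments $d$, then $|\mathbb E\int a\,dX|\le|d|_1+2\sqrt{mh}$ for every predictable $a$ with $|a|\le1$.*

*Consequently $\mathrm{val}(X)\le\gamma$ for every prior that consists of independent Brownian bridges given its increments on some dyadic grid, provided these increments have a density.*

*Proof.* At time $s$ in a cell of length $l$ with increment $d_c$, the drift has expected modulus at most $|d_c|/l+(l-s)^{-1/2}$. Integrating gives the first claim. It follows that $\mathrm{val}$ is Lipschitz in the density $p$ of the increments for the norm $\int(1+|\xi|)|p|$. Smooth compactly supported densities are dense for this norm. □

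Taking Brownian motion gives $\gamma\ge\sqrt{2/\pi}$.

A prior is *admissible* if $X=W+A$ in its own filtration, where $W$ is a Brownian motion and $A$ is continuous with $\mathbb E|A|([0,1])<\infty$. The drift $A$ may be singular.

We use the quasimartingale theorem [19] in the following form. Suppose $Z$ is continuous and adapted, $\mathbb E\sup|Z|<\infty$, and $\sum_j\mathbb E|\mathbb E[\Delta Z_j\mid\text{past}]|\le B$ on every dyadic grid. Then $Z$ is a martingale plus a continuous adapted process of expected variation at most $B$.

## 3. Smooth priors give adversaries

Let $\mathcal K$ be the set of laws of continuous triples $(M,Q,\Lambda)$ started at $0$ such that $M$ and $M^2-Q$ are martingales in the filtration of the triple, and
$$Q(D)\ge0,\qquad Q(D)+\Lambda(D)^2/|D|\le|D|$$
for all dyadic intervals $D$. Thus $Q=\int q$ and $\Lambda=\int a$, with $0\le q\le1-a^2$. For such a law put
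$$J_F=\sum_{\text{cells }c}\mathbb E\big[\Lambda(c)\,\partial_cF(\xi^\circ)\big],\qquad \xi^\circ_c=M(c)+\sqrt{|c|-Q(c)}\,\zeta_c ,$$
where the $\zeta_c$ are independent standard normals, independent of the triple.

**Lemma 3.1.** $\sup_{\mathcal K}J_F\le\mathrm{Gain}(X^F)$.

*Proof.* On an extended space write $M=\int\sqrt q\,dZ^0$, and take further independent Brownian motions $Z^1,Z^2$. Define a Brownian motion $Z$ by
$$\sqrt{1-a^2}\,dZ=\sqrt q\,dZ^0+\sqrt{1-a^2-q}\,dZ^1,$$
with $dZ=dZ^1$ where $a^2=1$. We may take $\xi^\circ$ to be the cell increments of the Brownian motion $X=\int\sqrt{1-a^2}\,dZ+\int a\,dZ^2$.

Approximating $a$ in $L^2$ changes $X$, $\Lambda$ and $J_F$ arbitrarily little. So we may assume that $a$ is a predictable step process on a dyadic grid refining the cells, bounded away from $\pm1$, and that $(a,Z)$ is independent of $Z^2$.

Given the past and $a_j$, the pair consisting of $\Delta X_j$ and $Y_j=\Delta Z_j/\sqrt{1-a_j^2}$ has the law prescribed by the Brownian game with Wiener prior. Given the earlier pairs $(a_i,Y_i)$, the action $a_j$ is independent of the earlier increments of $X$. Drawing $a_j$ from its conditional law therefore defines a strategy. Its gain against $X^F$ is $\mathbb E[F(\xi)\sum_ja_j\Delta X_j]$, which equals $J_F$ by Gaussian integration by parts in each $\Delta X_j$. □

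**Proposition 3.2** (The lower bound). *For every smooth prior,*
$$\liminf_{T\to\infty}\frac{2V^{\mathrm B}(2,T)}{\sqrt T}\ \ge\ \mathbb E|X^F_1|-\sup_{\mathcal K}J_F\ \ge\ \mathrm{val}(X^F).$$

*Proof. The adversary.* First define a null law. Split the rounds into blocks of length $b$, and draw for each block an independent level $u$ uniformly from $[-\delta,\delta]$. Given the levels, the rounds are independent:

- with probability $1-\delta$, $x_t(1)=-x_t(-1)$ is a fair sign;
- with probability $\delta$, $x_t(1)=x_t(-1)$ is a sign of mean $u/\delta$.

The $g_t$ are then i.i.d., symmetric and independent of the levels. Expectations in this proof refer to the null law.

The adversary uses the law with density proportional to $F(\xi^T)$, where $\xi^T$ lists the cell increments of $G$. We shall let $\delta\to0$ as $T\to\infty$. The normalising constant then tends to $1$, and the adversary's mean of $|G_1|$ tends to $\mathbb E|X_1^F|$.

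It suffices to bound the gain of deterministic learners. Since $g_t$ is independent of $(I_t,(g_s)_{s\ne t})$, Taylor expansion in $g_t$ gives
$$T^{-1/2}\,\mathbb E\Big[F(\xi^T)\sum_tI_tg_t\Big]=\sum_c\mathbb E\Big[\partial_cF(\xi^T)\,\frac1T\sum_{t/T\in c}I_t\Big]+o(1).\tag{3}$$

*One block.* Condition on the history before a block. Let $S=\sum g_t$ and $\bar I=b^{-1}\sum I_t$ over the block, and let $\hat S$ be the mean of $S$ given the block's observations. Put $q=\mathbb E\hat S^2/b$ and $a=\mathbb E\bar I$. We claim that, for all learners,
$$q+a^2\le1+7\delta\qquad\text{whenever }b\ge b(\delta).\tag{4}$$

Given $u$, the observed signs $z_t=x_t(I_t)$ are i.i.d. with mean $u$. Bayes' rule gives
$$\mathbb E[S\mid u,z]=\frac{1-\delta}{1-u^2}\,H,\qquad H=\sum_tI_t(z_t-u),\qquad\mathbb EH^2\le b .$$
Hence $\|\hat S-\mathbb E[H\mid z]\|_2\le\delta\sqrt b$. Also $\mathrm{Var}(H\mid z)=b^2\bar I^2\,\mathrm{Var}(u\mid z)$.

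The Bernstein–von Mises theorem for Bernoulli trials gives $\mathbb E(1-b\,\mathrm{Var}(u\mid z))_+\le2\delta^2$ for large $b$. Therefore $\mathbb E(\mathbb E[H\mid z])^2\le b(1-a^2+2\delta^2)$, and (4) follows.

*The limit.* Let $\delta\to0$ slowly, with $b(\delta)\le b\le T^{1/4}$. Incomplete blocks and blocks meeting two cells are negligible. Take the partial sums, over blocks $j$, of $\hat S_j/\sqrt T$, $bq_j/T$ and $ba_j/T$.

The first is a martingale with vanishing increments and bounded fourth moments, and the second is its bracket. So the triple is tight. By (4) and Jensen's inequality, its limit laws lie in $\mathcal K$.

Given the whole transcript, the $S_j$ are independent with means $\hat S_j$. The posterior variance of $S_j$ has mean $b(1-\delta-q_j)$ given the history before block $j$. By the martingale law of large numbers, these variances divided by $T$ sum over a cell $c$ to $|c|-Q(c)$ in the limit. Likewise $T^{-1}\sum_{t/T\in c}I_t$ tends to $\Lambda(c)$.

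The central limit theorem, applied given the transcript, now shows that every limit point of (3) is a value of $J_F$. Lemma 3.1 gives the second inequality. □

## 4. Every admissible prior can be smoothed

This section proves that $\mathrm{val}(X)\le\gamma$ for every admissible prior $X$.

**4.1. A causal filter.** Let $N\ge64$ be a power of two. On $L^2[0,1]$ let $E_i$ average over the grid intervals of length $N^{-i}$. Let $S_i$ shift to the right by $N^{-i}$, filling with zero. Put
$$\Gamma=\frac1N\sum_{i=1}^NS_iE_i,\qquad\rho^2=1-\frac4{\sqrt N},\qquad L=\rho\,\Gamma .$$

The operator $\Gamma$ is positive, and it is a contraction on every $L^p$. In this section the *cells* are the $m=N^N$ intervals of the finest grid. The function $\Gamma f$ is constant on each cell, where it depends only on the integrals of $f$ over earlier cells. Also $\kappa:=\int\Gamma1=\int\Gamma^*1\ge1-1/N$.

**Lemma 4.1** (Weighted inequality). *If $0\le q\le1$, then $\int q\,(\Gamma f)^2\le\int(\Gamma q+4/\sqrt N)f^2$.*

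*Proof.* Let $\|f\|_2=1$, $f_i=E_if$ and $q_i=E_iq$. By convexity,
$$\int q(\Gamma f)^2\le\frac1N\sum_i\int(S_i^*q_i)f_i^2,\qquad\int(\Gamma q)f^2\ge\frac1N\sum_i\int(S_iq_i)f_i^2 .$$
Put $p_i=S_i^*q_i-S_iq_i$. Then $|p_i|\le1$, and telescoping gives $E_{i-1}p_i\le2/N$. Hence
$$\int p_if_i^2\le\int p_if_{i-1}^2+\|f_i^2-f_{i-1}^2\|_1\le\frac2N+2\|f_i-f_{i-1}\|_2 .$$
The differences $f_i-f_{i-1}$ are orthogonal, so the average of the right side over $i$ is at most $2/N+2/\sqrt N$. □

Rescale $L$ to a dyadic interval, which we call a *window*. It acts on $dX$ through the cell increments of $X$. The *filtered path* is defined by
$$dX'=L(dX)\,dt+d\Xi,$$
where $d\Xi$ is independent centred Gaussian noise with covariance operator $1-LL^*$. The cell increments of $\Xi$ are nondegenerate, and given them $\Xi$ consists of independent Brownian bridges. If $X$ is a Brownian motion, so is $X'$.

**Lemma 4.2** (Exact simulation). *Fix the path $X$ on a window, and a strategy that plays $a'$ and observes $Y'$ against $X'$. A strategy facing $X$ can generate $(a',Y')$ with exactly the same law while playing $a=La'$.*

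*Proof.* Use a common grid refining the cells, and divide increments and observations by the square root of its step. Then $L$ is a strictly lower triangular matrix. Let $x$ be the vector of increments of $X$.

First fix the vector $a'$. Put $q'=1-a'^2$, $P'=\mathrm{diag}(q')$ and $P=\mathrm{diag}(1-a^2)$. Jensen's inequality gives $a^2\le\rho^2(1-\Gamma q')$, so
$$1-a^2\ge\rho^2(\Gamma q'+4/\sqrt N).$$
By Lemma 4.1, $L^{\top}P'L\preceq P$. Equivalently, $\Sigma:=P'^{-1}-LP^{-1}L^{\top}\succeq0$. Now
$$Y\sim\mathcal N(x,\,P^{-1}-1),\qquad Y'\sim\mathcal N(Lx,\,P'^{-1}-LL^{\top}).$$
So $LY+\varphi$ has the law of $Y'$ when $\varphi\sim\mathcal N(0,\Sigma)$ is independent of $Y$.

The leading $j\times j$ block of $\Sigma$ depends only on $a'_1,\dots,a'_j$. Cholesky factorisation therefore generates $\varphi$ one coordinate at a time, even when $a'$ is chosen adaptively.

To compare the laws in the adaptive case, fix the private randomness of the simulated strategy. In both constructions $Y'_j=(Lx)_j+\langle v_j,\zeta\rangle$, where $\zeta$ is a standard Gaussian vector and $v_j$ is a function of $Y'_{<j}$. By induction, the law of $\zeta$ given $Y'_{<j}$ is the same as if $v_1,\dots,v_{j-1}$ had been fixed in advance. The law of $Y'_j$ given $Y'_{<j}$ is thus determined by the Gram matrix of $v_1,\dots,v_j$. We have just shown that the two Gram matrices agree. □

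**4.2. Comparing gains.** Simulation matches the information available to the two strategies. At a suitable scale their gains nearly match too, provided the singular drift is small.

**Lemma 4.3** (Choice of scale). *On a dyadic interval $D$ let $X=W+A$ in a filtration $\mathcal G$, with $W$ Brownian, $A$ continuous and $\mathbb E|A|(D)<\infty$. Let $s$ be the expected variation of the singular part of $A$. Let $\theta$ be a random variable with $|\theta|\le1$, and let $\tau>0$.*

*Then $D$ can be split into equal windows, each filtered with fresh independent noise, so that*
$$\mathbb E[\theta X'(D)]\ge\rho\kappa\,\mathbb E[\theta X(D)]-s-\tau,\tag{5}$$
$$\mathbb E\int_Da'\,dX'\le\mathbb E\int_D(La')\,dX+\frac2N\mathbb E|A|(D)+C_Ns+\tau .\tag{6}$$
*Here $a'$ is any step process bounded by $1$ that depends only on the initial $\sigma$-field of $\mathcal G$, the past of $X'$, and independent noise.*

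*Proof.* Write $dA=\mu\,dt+dA^{\mathrm s}$. We have $X'(D)=\rho\int k\,dX+\Xi(D)$, where $k\in[0,1]$ is $\Gamma^*1$ repeated in each window. As the windows shrink, $k\to\kappa$ weak-star in $L^\infty$. So the contributions of $W$ and $\mu$ to $\mathbb E[\theta\int(k-\kappa)\,dX]$ vanish, and that of $A^{\mathrm s}$ has modulus at most $s$. This proves (5) for all short enough windows.

For (6), choose a bounded predictable dyadic step process $\bar\mu$ with $\mathbb E\int|\mu-\bar\mu|\le\tau'$. Let $R$ be the variation measure of $A-\int\bar\mu$, so that $\mathbb ER(D)\le s+\tau'$. Consider a window $J$ of length $h$, short enough that $\bar\mu$ is constant on $J$ and known at its start.

Put $dW'=L(dW)\,dt+d\Xi$. Since $La'$ is predictable, $\mathbb E\int_J(La')\,dW=0$. Also $|\int_Ja'L1-\int_JLa'|\le2h/N$. Therefore
$$\mathbb E\int_Ja'\,dX'-\mathbb E\int_J(La')\,dX\le\mathbb E\int_Ja'\,dW'+\frac{2h}N\mathbb E|\bar\mu|+2\,\mathbb ER(J).\tag{7}$$

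Condition on everything before $J$. Let $w,e\in\mathbb R^m$ be the cell increments of $W$ and of $A-\int\bar\mu$, divided by $\sqrt h$. For fixed $w$ and $e$, let $\Psi(w,e)$ be the mean of $h^{-1/2}\int_Ja'\,dW'$ over $\Xi$ and the strategy's noise. It has three properties.

1. $\mathbb E\Psi(w,0)=0$. Indeed, when $e=0$ the process $a'$ is a causal function of the Brownian motion $W'$ and independent noise.
2. $|\Psi(w,e)|\le C_N(1+|w|)$, by Lemma 2.1.
3. $|\Psi(w,e)-\Psi(w,0)|\le C_N(1+|w|)\,|e|$ for $|e|\le1$.

To prove the third, put $dZ=dX'-(L\bar\mu)\,dt$. Let $H(z)$ be the mean of $h^{-1/2}\int_Ja'\,dZ$ given that $Z$ has cell increments $\sqrt h\,z$. By Lemma 2.1, $|H(z)|\le C_N(1+|z|)$. Convolve $H$ with the nondegenerate Gaussian law of the scaled cell increments of $\Xi$. The result $\bar H$ satisfies $|\nabla\bar H(z)|\le C_N(1+|z|)$. Since $|\Psi(w,e)-\bar H(Lw+Le)|\le|e|_1$, the property follows.

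The three properties give
$$\mathbb E\int_Ja'\,dW'\le C_N\,\mathbb E\big[(1+|w_J|)\min\{R(J),\sqrt h\}\big].\tag{8}$$

The drift could sit where $|w_J|$ is large, so we average over scales. Use the window lengths $2^{-j}|D|$ for $j_0<j\le j_0+n$, with $j_0$ large and fixed.

Along a nested chain of windows, the $mn$ coordinates of the vectors $w_J$ are jointly Gaussian. Coordinates at levels $i$ and $j$ have covariance at most $2^{-|i-j|/2}/m$, so the covariance matrix has norm at most $6$. There are $2^{j_0+n}$ chains. By the chi-squared tail bound, outside an event of probability $2^{j_0-3n}$ every chain has $\sum_J|w_J|^2\le C_Nn$.

Sum the bracket in (8) over the windows and average over the $n$ scales. Off the exceptional event the result is at most $C_NR(D)$. Its $L^2$ norm is at most $C_N2^{(j_0+n)/2}$, so the exceptional event contributes $o(1)$ to its mean as $n\to\infty$.

Hence at some scale, which does not depend on $a'$, the bounds (8) sum to at most $C_N(s+2\tau')$. Sum (7) over the windows and take $\tau'$ small. □

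**4.3. Singular drift.** Let $X=W+A$ be admissible, and let $\sigma$ be the variation measure of the singular part of $A$.

On a dyadic interval $D$, consider any filtration that contains the increments of $X$ within $D$ and is contained in the filtration of $X$ enlarged by independent noise. By the quasimartingale theorem and Lévy's characterisation, $X$ is there a Brownian motion plus a drift of expected variation at most $\mathbb E|A|(D)$.

The *local filtration* is generated by the increments within $D$ alone. Let $s_D$ be the total variation of the singular drift in this filtration. It is a function of those increments.

**Lemma 4.4.** (a) *Almost surely $s_D\le\sigma(D)$.*

(b) *Let $U$ be a function of $X$ before $D$ and of independent noise. Suppose its law given $X$ is absolutely continuous with respect to a fixed probability measure $\nu$. Then adding $U$ to the local filtration at the start of $D$ does not change the singular drift.*

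*Proof.* (a) Apply the Lebesgue decomposition on the local predictable $\sigma$-field. It gives a predictable set $H$, with Lebesgue-null sections, that carries the local singular drift. Brownian integrals over $H$ vanish, so this drift equals $\int1_H\,dX$. The integral is the same in the full filtration, where it equals $\int1_H\,dA$. Its variation is therefore at most $\sigma(D)$.

(b) The joint law of $U$ and the increments within $D$ is absolutely continuous with respect to the product of $\nu$ and the law of those increments. Under the product law, adding $U$ changes nothing. By Girsanov's theorem for absolutely continuous changes of measure [12, Theorem III.3.11], passing to the joint law adds a drift that is absolutely continuous with respect to $d\langle X\rangle=dt$. □

**Proposition 4.5** (Smoothing). *Every admissible prior has $\mathrm{val}(X)\le\gamma$.*

*Proof.* Put $\beta=1+\mathbb E|A|([0,1])$. Fix $N$ and small $\eta,\lambda,\tau>0$.

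*Labels.* Split $[0,1]$ into dyadic *districts* of length $\delta$, and these into equal, much shorter dyadic intervals $D$. Choose functions $\tilde s_D\ge0$ of finitely many dyadic increments within $D$ such that $\sum_D\mathbb E|\tilde s_D-s_D|\le\tau$.

Go through each district from left to right. Label an interval *probed* with probability $\eta$, using an independent coin, and *kept* otherwise. Once the sum of $\tilde s_D$ over the district's probed intervals exceeds $\lambda\delta$, label all its remaining intervals *flagged*.

An interval's coin is independent of $X$ and of whether that interval is flagged. Allowing one overshoot per district and using Lemma 4.4(a), we get
$$\bar s:=\mathbb E\sum_{\text{kept}}s_D\le\tau+\frac1\eta\,\mathbb E\sum_{\text{probed}}\tilde s_D\le\tau+\frac1\eta\Big(\lambda+\frac1\delta\,\mathbb E\max_D\sigma(D)+\tau\Big).$$
A district with flags either has $\sigma$-mass above $\lambda\delta/2$ or has $\sum|\tilde s_D-s_D|>\lambda\delta/2$. So the expected flagged length $f$ satisfies
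$$f\le\delta\,\mathbb E\,\#\{\text{districts of $\sigma$-mass above }\lambda\delta/2\}+2\tau/\lambda .$$

The first term tends to $0$ with $\delta$, because $\sigma$ is singular. Also $\mathbb E\max_D\sigma(D)$ tends to $0$ with $|D|$, because $\sigma$ has no atoms. For fixed $N$ and $\eta$, choosing $\lambda,\delta,|D|,\tau$ in this order therefore makes $\bar s$ and $f$ as small as we like.

*The new prior.* Let $X'$ be a fresh Brownian motion on the probed and flagged intervals, and the filtered path on the kept ones. Choose a deterministic window length for each $D$, from left to right, as follows.

Let $U$ list the labels up to and including that of $D$, together with the cell increments of $X'$ before $D$. The labels take finitely many values, and given them and $X$ these increments have a density. So Lemma 4.4(b) applies. Use Lemma 4.3 in the local filtration enlarged by $U$, conditionally on $D$ being kept, with $\theta=\operatorname{sign}X_1$ and tolerance $\tau|D|$. Given $U$, everything a strategy has seen of $X'$ before $D$ is independent noise. Thus (6) covers every strategy against $X'$.

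Lemma 2.1 gives $\mathrm{val}(X')\le\gamma$. We have $\mathbb E|X(\text{probed})|\le\beta\sqrt\eta$, while $\mathbb E|X(\text{kept})|$ and $\mathbb E|X(\text{flagged})|$ are at most $\beta$. Summing (5) gives
$$\mathbb E|X'_1|\ge\mathbb E|X_1|-\mathbb E|X(\text{flagged})|-\beta(\sqrt\eta+1-\rho\kappa)-\bar s-\tau.\tag{9}$$

*The new strategy.* Given a strategy against $X'$, play against $X$ on a fine grid as follows.

- On probed intervals play $0$. The observations are then noiseless and determine $\tilde s_D$.
- On kept intervals use Lemma 4.2.
- On flagged intervals play $\rho\Phi'(z)$. Here $z$ is the sum of the earlier flagged observations and $\Phi(z)=\sqrt{z^2+r^2}$.

Off the kept intervals, run the simulated strategy against a fresh Brownian motion. Given $X$ and the coins, it then has exactly its correct law.

On flagged steps the Taylor remainder of $\Phi$ is at most $\psi(Y_j)$, where $\psi(y)=\min\{y^2/(2r),2|y|\}$. Note that $\psi(y+y')\le4\psi(y)+4\psi(y')$. As the grid step $h$ tends to $0$, dominated convergence gives $\mathbb E\sum\psi(\Delta A_j)\to0$. The rest of $Y_j$ has conditional second moment at most $h/(1-\rho^2)$.

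The observation noise is centred, so the final value of $\Phi$ has mean at least $\mathbb E|X(\text{flagged})|$. Taking $r=\sqrt f$, the gain on flagged intervals is at least $\rho\,\mathbb E|X(\text{flagged})|-\sqrt{Nf}-o(1)$. Together with (6), this gives
$$\mathrm{Gain}(X)\ge\mathrm{Gain}(X')+\mathbb E|X(\text{flagged})|-\beta\big(1-\rho+\tfrac2N\big)-\sqrt{Nf}-C_N\bar s-\tau.\tag{10}$$

The flagged terms in (9) and (10) cancel, leaving
$$\mathrm{val}(X)\le\gamma+C\beta\big(N^{-1/2}+\sqrt\eta\big)+\sqrt{Nf}+C_N\bar s+2\tau .$$
Choose $N$ and $\eta$ first and the other parameters afterwards. □

## 5. Hard sequences give admissible priors

Let $P_n$ be finitely supported distributions on pairs $(T,\ell)$ with $T\ge n$. The sequence $(P_n)$ is *$v$-hard* if every elementary learner satisfies
$$\liminf_n\ \mathbb E_{P_n}\big[|G_1|-\mathrm{gain}\big]\ge v .$$
We write $\omega$ for the modulus of continuity.

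**Lemma 5.1** (Trimming). *Let $0<\varepsilon<v$, with $\varepsilon$ rational. If a $v$-hard sequence exists, then so does a $(v-\varepsilon)$-hard sequence that satisfies, in the upper limit as $n\to\infty$,*
$$\mathbb E\sup|G|^4\le B,\qquad\mathbb E\,\omega(G,2^{-k})\le B2^{-k/4}\quad(k\ge0).\tag{11}$$
*The constant $B\ge1$ can be computed from $\varepsilon$.*

*Proof.* Take a large integer $R$, put $\eta=R^{-4/3}$, and let $R$ be a cube so that $\eta$ is rational. Take integers $k_0<k_1$.

A monitor declares each round active or inactive. It *marks* each active round with probability $\eta$. On a marked round it plays with bias $0$ and sets $p_t=y_t/\eta$; otherwise $p_t=0$. Let $\Pi$ be the path of $(p_t)$. Rounds are active except in two cases.

- Once $|\Pi|\ge R$, all remaining rounds are inactive. Call them *late*.
- For $k_0\le k\le k_1$, once $\Pi$ has moved by $2^{-k/3}$ since the start of a dyadic interval of length $2^{-k}$, the rest of that interval is inactive. Call these rounds *skipped*, unless they are late.

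Let $\ell'$ equal $\ell$ on active unmarked rounds and $0$ elsewhere, and let $G'$ be its path. Let $G^{\mathrm a}$ be the path of $g$ restricted to active rounds. Given $(T,\ell)$, both $\Pi-G^{\mathrm a}$ and $G'-(1-\eta)G^{\mathrm a}$ are martingales. Their increments are $O(1/(\eta\sqrt T))$, with conditional variances at most $1/(\eta T)$ and $\eta/T$ respectively.

From an elementary learner $\mathcal A$ build another, $\mathcal A^*$, which runs the monitor.

- It follows $\mathcal A$ on active unmarked rounds, and reports loss $0$ to $\mathcal A$ on all other rounds.
- It runs (E1) on skipped rounds.
- It runs (E2) on late rounds, with rate $(RT)^{-1/2}$ and weight $1-1/R$ on the arm $i=\operatorname{sign}\Pi$.

The monitor never uses the observations of these three subroutines. Given its history, each of them therefore faces fixed losses.

In units of $\sqrt T/2$, the late regret is at most $6/\sqrt R$ against $i$ and at most $R$ against $-i$. When $iG_1^{\mathrm a}\ge R/2$, it follows that
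$$|G_1^{\mathrm a}+G(\text{late})|-\text{late gain}\le|G_1^{\mathrm a}|+6/\sqrt R .$$
Otherwise the same bound holds with $R$ added. By the fourth moment of $\Pi_1-G_1^{\mathrm a}$, that case has probability at most $C\eta^{-2}R^{-4}+o(1)$.

Also $\mathbb E|G_1^{\mathrm a}|\le\mathbb E|G_1'|+\eta R+2\sqrt\eta+o(1)$. If $f$ is the expected fraction of skipped rounds, the hardness of the sequence for $\mathcal A^*$ gives
$$v\le\mathbb E\big[|G'_1|-\mathrm{gain}(\mathcal A,\ell')\big]+C\eta^{1/4}+C\sqrt f+o(1).\tag{12}$$

To bound $f$, apply (12), with $f\le1$, to the learner that restarts (E1) on each dyadic interval $D$ of length $2^{-k}$. This gives $\sum_D\mathbb E|G'(D)|\le C_\eta2^{k/2}$, and the martingale bounds give the same estimate for $\Pi$. An interval that triggers skipping has $|\Pi(D)|\ge2^{-k/3}-o(1)$. Hence
$$\limsup_nf\le C_\eta\sum_{k\ge k_0}2^{-k/6}.$$

Choose $R$ and then $k_0$ so that the errors in (12) total at most $\varepsilon$. The laws of $(T,\ell')$ are then $(v-\varepsilon)$-hard for every $k_1$.

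The path $\Pi$ is bounded by $R+o(1)$, and $\omega(\Pi,2^{-k})\le4\cdot2^{-k/3}+o(1)$ for $k_0\le k\le k_1$. The martingale $G'-(1-\eta)\Pi$ satisfies bounds of the form (11), by Burkholder's fourth-moment inequality on each dyadic interval. Since there are countably many learners, we may let $k_1\to\infty$ along a diagonal sequence. All the constants used are explicit. □

Fix a rational $\alpha\in(0,1)$. Consider a pair $(G,\Theta)$ of continuous processes started at $0$, with $\Theta$ nondecreasing and $1$-Lipschitz. Using an independent Brownian motion $Z$, associate to it the prior
$$X_s=\alpha G_s+Z_{s-\alpha^2\Theta_s}.$$

A *polynomial test* is a rational polynomial in finitely many earlier dyadic values of $X$, clipped to $[-1,1]$. A *polynomial strategy* uses rational polynomials in its observations, clipped to a rational interval inside $(-1,1)$.

The system $\mathcal S(v,\varepsilon,\alpha)$ asks for a law of $(G,\Theta)$ that satisfies (11) and the following two conditions.

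**(S1)** Let $f(x)$ be $x$, $n^{-1}\sin nx$ or $n^{-1}\cos nx$, with $n\ge1$ an integer, and put $X^f_s=f(X_s)-\frac12\int_0^sf''(X_r)\,dr$. On every dyadic grid and for all polynomial tests $\phi_j$,
$$\sum_j\mathbb E[\phi_j\,\Delta X^f_j]\le B':=B/(1-\alpha).$$

**(S2)** Every polynomial strategy gains at most $\alpha(\mathbb E|G_1|-v+\varepsilon)$ against $X$.

**Proposition 5.2.** *If a $v$-hard sequence exists, then $\mathcal S(v,\varepsilon,\alpha)$ has a solution. If the system has a solution, then $\gamma\ge\alpha(v-\varepsilon)$.*

*Proof.* Trim the sequence and put $\Theta_s=T^{-1}\sum_{t\le sT}g_t^2$. Pass to a subsequence along which $(G,\Theta)$ converges in law. The limit satisfies (11), which also supplies the uniform integrability used below.

*Condition (S1).* Suppose a learner's bias never exceeds $1-\alpha$ in modulus. Then $|\alpha y_t|\le1$, so the learner can round $\alpha y_t$ to a sign $u_t$ with the same mean. Given $\ell$, these signs are independent with means $\alpha g_t$, whatever the learner does. Their path $U$ therefore converges in law to $X$.

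During grid step $j$ play the bias $(1-\alpha)\phi_j(U)f'(U)$, with $f'$ evaluated at the current value of $U$. This learner is elementary. Since $v>\varepsilon$, its gain is at most $\mathbb E|G_1|+o(1)\le B+o(1)$. Because $u_t^2=1$, Taylor's formula shows that the gain converges to $\frac{1-\alpha}\alpha\sum_j\mathbb E[\phi_j\Delta X^f_j]$.

*Condition (S2).* Given $(G,\Theta)$ and the past, an observation in the Brownian game has law
$$\mathcal N\Big(\alpha\Delta G_j,\ \frac h{1-a_j^2}-\alpha^2\Delta\Theta_j\Big).\tag{13}$$
The gain of a strategy is $\alpha\,\mathbb E\sum_ja_j\Delta G_j$.

An elementary learner imitates a polynomial strategy as follows. It plays the bias $a_j$ throughout step $j$. It then reports $\alpha T^{-1/2}\sum y_t$, summed over the step, plus an independent centred normal of variance $(1-\alpha^2)h/(1-a_j^2)$.

By (1) and the central limit theorem, the report is within $o(1)$ of (13) in total variation, uniformly in $\ell$ and $a_j$. The added normal is what gives convergence in total variation. The learner's gain thus tends to $\mathbb E\sum_ja_j\Delta G_j$, and hardness gives (S2).

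*The converse.* Take any solution. Polynomial tests are dense in $L^1$ among all functions of the past bounded by $1$. By (S1) and the quasimartingale theorem, each $X^f$ has a drift of expected variation at most $B'$.

Let $A$ be the drift of $X$. By Itô's formula, the drift of $X^f$ is
$$\int f'(X)\,dA+\tfrac12\int f''(X)\,(d\langle X\rangle-ds).$$
Since $|\sin|+|\cos|\ge1$, the expected variation of $\langle X\rangle_s-s$ is at most $8B'/n$ for every $n$. So $\langle X\rangle_s=s$, and $X$ is admissible by Lévy's characterisation.

Now take any strategy and fix its private randomness. Its decision functions are almost-everywhere limits of polynomial ones. The laws (13) are nondegenerate, so Scheffé's lemma shows that the gains converge. Thus (S2) holds for all strategies.

Finally $\mathbb E|X_1|\ge\alpha\mathbb E|G_1|$ by Jensen's inequality. Hence $\mathrm{val}(X)\ge\alpha(v-\varepsilon)$, and Proposition 4.5 applies. □

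## 6. The value

**Theorem 6.1** (The minimax constant). *With $\gamma$ as in (2),*
$$\lim_{T\to\infty}V^{\mathrm B}(2,T)/\sqrt T=\gamma/2 .$$
*For every $\varepsilon>0$ there is a distribution on finitely many elementary learners with the following property. For all large $T$, drawing one of them at the start gives expected regret at most $V^{\mathrm B}(2,T)+\varepsilon\sqrt T$ on every loss matrix.*

*Proof.* Proposition 3.2 gives the lower bound. For the upper bound let $v>\gamma$. Suppose that no finite mixture of elementary learners satisfies
$$\limsup_T\ \max_\ell\ \big(|G_1|-\mathrm{gain}\big)<v.\tag{14}$$

Enumerate the elementary learners. For each mixture of the first $n$, some pair $(T,\ell)$ with $T\ge n$ has $|G_1|-\mathrm{gain}>v-1/n$. By compactness of the simplex, finitely many pairs serve all these mixtures. The minimax theorem then gives one distribution $P_n$ that achieves at least $v-1/n$ against each of the first $n$ learners.

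The sequence $(P_n)$ is $v$-hard. Proposition 5.2, with $\alpha\to1$ and its $\varepsilon\to0$, gives $\gamma\ge v$, a contradiction. So for every $v>\gamma$ some finite mixture satisfies (14). Both claims follow. □

In particular, the ratio of the bandit value to Cover's value converges to $\gamma\sqrt{\pi/2}$. The adversaries of Proposition 3.2 are optimal to any prescribed accuracy.

**Theorem 6.2** (Two-sided computation). *There is an algorithm that, given a rational $\varepsilon>0$, outputs a rational interval of length at most $\varepsilon$ containing $\gamma$.*

*Proof.* Laws of continuous vector processes started at $0$ that obey bounds of the form (11) make up an effectively compact set. Interpolating on a grid, truncating and rounding gives finite rational nets with explicit errors.

Consider a computable list of constraints $\mathbb E\phi_i\le0$, where the $\phi_i$ are computable continuous functionals with explicit quadratic growth bounds. If no law in the set meets them all, then by compactness every law violates one of finitely many by a fixed margin. A fine enough net verifies this. So a finite search detects infeasibility whenever it occurs.

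Both $\mathcal S(v,\varepsilon,\alpha)$ and $\mathcal K$ have this form. The functionals in (S1) and (S2) are explicit Gaussian integrals. A pathwise inequality says that the mean of a positive part vanishes. The martingale conditions are checked against polynomial tests in the triple, and they imply bounds of the form (11).

*Upper bounds.* Let $v>0$ be rational. If $v<\gamma$, no mixture satisfies (14). Then a $v$-hard sequence exists, and every system $\mathcal S(v,\varepsilon,\alpha)$ is feasible. If $v>\gamma$, one of these systems is infeasible, by Proposition 5.2. Searching for infeasible systems therefore lists upper bounds on $\gamma$ whose infimum is $\gamma$.

*Lower bounds.* Let $F$ range over normalised squares of rational polynomials times standard smooth cutoffs. These priors are dense for the norm in the proof of Lemma 2.1. Infeasibility of $J_F\ge r$ on $\mathcal K$ proves $\gamma\ge\mathbb E|X_1^F|-r$, by Proposition 3.2 and Theorem 6.1. By Lemma 3.1, these bounds have supremum $\gamma$.

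Run both searches until the bounds are close enough. □

## 7. Many arms at short horizons

Call a round with loss $0$ a *win*. The following learner does not need to know $T$. It orders the arms uniformly at random. It stays on the current arm until its losses there outnumber its wins there, and then moves to the next arm.

**Theorem 7.1.** *If $K\ge2T$, this learner is minimax optimal, and*
$$V^{\mathrm B}(K,T)=T-\frac{T(T+1)}{2K}.$$

*Proof.* Let a uniformly random arm always win and the others always lose. Any learner wins in round $t$ with probability at most $t/K$. This gives the lower bound.

For the upper bound, fix the losses and a best arm $\theta$, which loses $Z$ times. Fix the relative order of the other arms and run the rule on them alone. Let $s_1<\dots<s_m\le T$ be the arrival rounds, $w_j$ the number of wins before $s_j$, and $w$ the total number of wins. Then $s_j=j+2w_j$ and $T\le m+2w$.

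Insert $\theta$ at position $j\in\{1,\dots,K\}$, and let $W_j$ be the learner's number of wins.

- If $j>m$, then $W_j=w$, which is at least $T-j+1-w$.
- If $j\le m$, let $d_j$ count the rounds from $s_j$ on in which the learner does not win on $\theta$. Then $W_j\ge w_j+T-s_j+1-d_j\ge T-j+1-w-d_j$.

Use these lower bounds for $j\le T$, and $W_j=w$ for $j>T$. This gives
$$\sum_jW_j\ge\tfrac12T(T+1)+(K-2T)w-\sum_jd_j .$$

We count $\sum_jd_j$ round by round. A round $t$ in which $\theta$ loses contributes at most $t$. A round $t$ in which $\theta$ wins contributes the number of arrival rounds from which the learner has already left $\theta$. Each of these begins an interval before $t$ on which $\theta$ mostly loses. Covering them greedily by disjoint such intervals shows that their number is at most twice the number of earlier losses of $\theta$.

A loss in round $t$ is thus charged at most $t+2(T-t)\le2T$. Hence $\sum_jd_j\le2TZ\le KZ$, and the regret $T-Z-K^{-1}\sum_jW_j$ is at most the stated value. □

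## 8. Related work

The closest work on this game is [14], which solves horizons up to $4$ and brackets horizon $5$. It also treats a unit switching cost. For that game the exponent $2/3$ is due to Dekel, Ding, Koren and Peres [8], and the order $(T/\log T)^{2/3}$ to Gan [11].

Earlier scaling limits rest on a recursion or a parametric model. Examples include repeated games with incomplete information [17], prediction with expert advice [9] and stochastic bandits [2, 13]. For adversarial bandit feedback, Bayraktar, Ekren and Zhang [5] heuristically derive a limiting equation on Wasserstein space and obtain regret bounds from it. In their game the adversary sees the learner's signals and reveals its mixed action, so the players share a posterior. Neither feature is present here.

Several ingredients are borrowed.

- Hiding the gap behind a random common level is used in [8].
- Biasing the initial weights of Exp3 is taken from [15].
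- Averaging over many scales, so that a past window predicts a future one, is the idea behind the results of Drucker [10] and of Qiao and Valiant [18]. Lemma 4.1 is a weighted operator inequality built on it.

## 9. Open questions

The digits of $\gamma$, and the speed of convergence to it, remain to be found. So does a limit theorem for an oblivious adversary and $K\ge3$ arms. Our proof uses the fact that balanced play observes the Brownian path without noise. With three arms, no single allocation is more informative than all the others. Finally, we do not know the largest $T$ for which the formula of Theorem 7.1 holds at a given $K$.

## References

[1] J. Abernethy and M. K. Warmuth, *Minimax games with bandits*, open problem, COLT 2009.

[2] K. Adusumilli, *Risk and optimal policies in bandit experiments*, arXiv:2112.06363.

[3] J.-Y. Audibert and S. Bubeck, *Minimax policies for adversarial and stochastic bandits*, COLT 2009.

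[4] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput. **32** (2002), 48–77.

[5] E. Bayraktar, I. Ekren and X. Zhang, *A PDE approach for regret bounds under partial monitoring*, arXiv:2209.01256.

[6] S. Bubeck and N. Cesa-Bianchi, *Regret analysis of stochastic and nonstochastic multi-armed bandit problems*, Found. Trends Mach. Learn. **5** (2012), 1–122.

[7] T. M. Cover, *Behavior of sequential predictors of binary sequences*, Trans. Fourth Prague Conference on Information Theory (1965), 263–272.

[8] O. Dekel, J. Ding, T. Koren and Y. Peres, *Bandits with switching costs: $T^{2/3}$ regret*, STOC 2014.

[9] N. Drenska and R. V. Kohn, *Prediction with expert advice: a PDE perspective*, J. Nonlinear Sci. **30** (2020), 137–173.

[10] A. Drucker, *High-confidence predictions under adversarial uncertainty*, ACM Trans. Comput. Theory **5** (2013).

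[11] C. Gan, *Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret*, arXiv:2611.29438.

[12] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[13] V. A. Kobzar and R. V. Kohn, *A PDE-based analysis of the symmetric two-armed Bernoulli bandit*, arXiv:2202.05767.

[14] Korea Superintelligence Labs, *The exact minimax regret of the adversarial two-armed bandit at small horizons, with and without a switching cost*, preprint.

[15] T. Lattimore, *The Pareto regret frontier for bandits*, arXiv:1511.00048.

[16] T. Lattimore and C. Szepesvári, *An information-theoretic approach to minimax regret in partial monitoring*, COLT 2019; arXiv:1902.00470.

[17] J.-F. Mertens and S. Zamir, *The normal distribution and repeated games*, Int. J. Game Theory **5** (1976), 187–197.

[18] M. Qiao and G. Valiant, *A theory of selective prediction*, COLT 2019.

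[19] K. M. Rao, *Quasi-martingales*, Math. Scand. **24** (1969), 79–92.
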